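# A sharp step-size condition for selection rules in the Ishikawa-hybrid proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the Ishikawa-hybrid proximal point algorithm for a nonlinear set-valued inclusions system selects two points from the values of each Lipschitz set-valued mapping. We ask whether a deterministic rule, which knows these mappings only at the points already visited, can make the algorithm solve every contractive system with closed bounded, possibly nonconvex, values in every $q$-uniformly smooth Banach space. For constant inner steps $\alpha_i$ and outer steps $\beta_i>0$, this is possible if and only if $\alpha_i\le\beta_i$ $(i=1,2)$. In that case an interlaced rule converges linearly, at the worst-case rate of single-valued systems and without an endpoint condition. Otherwise, for large $p$, every rule fails on some set-valued contraction of a nonseparable $L^p$ space, and can be stalled for any prescribed number of steps in $L^p[0,1]$.

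**MSC:** 47H04; 47H06; 47J25; 49J40

**Keywords:** nonlinear set-valued inclusions system; $(A,\eta)$-accretive mapping; Ishikawa-hybrid proximal point algorithm; selection rule; convergence rate

## 1 Introduction

Nadler [1] obtained fixed points of set-valued contractions by selecting each new point close to the previous one. This device is standard in one-step methods for variational inclusions. The two-step method of Ishikawa [2] needs two selections per iteration, and it is less clear how to make them.

Sastry and Babu [3] and Panyanak [4] select points nearest to a fixed point which is known in advance. Song and Wang [5] select each point close to the one selected just before it, and assume the endpoint condition that $S(x^*)=\{x^*\}$ at every fixed point of the mapping $S$. Shahzad and Zegeye [6] remove that condition by assuming that the associated nearest-point mapping is nonexpansive. A set-valued contraction need not satisfy either assumption. More recently, Vlatakis-Gkaragkounis and Xiong [7] classified the computational complexity of Nadler's theorem, in a model where the mapping can be evaluated at arbitrary points.

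**Example 1.1** Let $S$ be a set-valued contraction of a Banach space. The Ishikawa scheme for $x\in S(x)$, with inner step $\alpha$ and outer step $\beta$, is

$$\begin{cases}u_n=(1-\alpha)x_n+\alpha z_n, & z_n\in S(x_n),\\ x_{n+1}=(1-\beta)x_n+\beta\bar z_n, & \bar z_n\in S(u_n).\end{cases}\tag{1}$$

If $S$ is single-valued, it converges for all $\alpha\in[0,1]$ and $\beta\in(0,1]$. In general it converges for the selections which are nearly nearest to a fixed point, but these cannot be made without knowing that point.

**Example 1.2** Suppose that Nadler's device is applied to the two selections separately:

$$\|z_{n+1}-z_n\|\le(1+\xi_n)D(S(x_{n+1}),S(x_n)),\quad \|\bar z_{n+1}-\bar z_n\|\le(1+\xi_n)D(S(u_{n+1}),S(u_n)),\tag{2}$$

where $D$ is the Hausdorff metric and $\xi_n>0$. Let $\alpha>0$, $0<k<1$ and $S(t)=\{1,k(\alpha-t)\}$ on $\mathbb R$. Then $x_n=0$, $z_n=1$, $u_n=\alpha$, $\bar z_n=0$ satisfy (1) and (2), although $0\notin S(0)$.

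Li and Qiu [8] proposed an Ishikawa-hybrid proximal point algorithm for the system

$$\begin{cases}f(x)\in F(z,y)+M(x), & z\in S(x),\\ g(y)\in G(w,x)+N(y), & w\in T(y),\end{cases}\tag{3}$$

where $M$ is $(A,\eta_1)$-accretive and $N$ is $(B,\eta_2)$-accretive. (We write the arguments of $M$ and $N$ as required by the resolvent equations of [8].) With

$$A=B=I,\quad \eta_i(x,y)=x-y,\quad M=N=0,\quad f=g=-I,\quad F(z,y)=-z,\quad G=0,\quad T\equiv\{0\},\tag{4}$$

resolvent parameters equal to $1$ and exact evaluations, their algorithm becomes (1). Its selections are restricted only by conditions of the form (2). The analysis in [8] uses a bound $\|z_n-z^*\|\le\gamma_1\|x_n-x^*\|$ for a solution fixed in advance, and such conditions do not provide it.

This raises the question of whether suitable selections can be found at all from the information which the algorithm has collected. We show that for constant steps, over the class of all contractive systems in $q$-uniformly smooth spaces, a deterministic rule exists exactly when neither inner step exceeds its outer step (Corollary 5.2). Sufficiency (Theorem 5.1) uses the order of selections from [5], and needs no compactness, convexity or endpoint condition. Necessity (Theorem 3.2) is the main result. It covers rules with unlimited memory which see the whole of each value. To our knowledge, no obstruction valid for all such rules was previously known for contractions.

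## 2 Preliminaries

Let $X$ be a real Banach space, and let $CB(X)$ be the family of its nonempty closed bounded subsets. A mapping $S:X\to CB(X)$ is $\gamma$-Lipschitz if $D(S(x),S(y))\le\gamma\|x-y\|$ for all $x,y$. It is a $k$-contraction if this holds with $\gamma=k<1$. In statements about (3), $X$ is $q$-uniformly smooth with generalized duality mapping $J_q$. Recall that $L^p$ is $2$-uniformly smooth for $2\le p<\infty$.

**Definition 2.1** Let $\eta:X\times X\to X$, $A:X\to X$ and $M:X\to2^X$. The inequalities below are required for all $x,y\in X$.

(i) $\eta$ is $\tau$-Lipschitz if $\|\eta(x,y)\|\le\tau\|x-y\|$.

(ii) $A$ is $r$-strongly $\eta$-accretive, where $r>0$, if $\langle A(x)-A(y),J_q(\eta(x,y))\rangle\ge r\|x-y\|^q$.

(iii) $M$ is $(A,\eta)$-accretive with constant $m\ge0$ if $\langle u-v,J_q(\eta(x,y))\rangle\ge-m\|x-y\|^q$ for $u\in M(x)$, $v\in M(y)$, and $A+\rho M$ is onto for each $\rho>0$.

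**Lemma 2.2** ([9]) *Under* (i)–(iii), *if $\rho>0$ and $m\rho<r$, then $R^{A,\eta}_{\rho,M}=(A+\rho M)^{-1}$ is single-valued and $\tau^{q-1}/(r-m\rho)$-Lipschitz.*

Assume that $(\eta_1,A,M)$ and $(\eta_2,B,N)$ satisfy these hypotheses with constants $\tau_i,r_i,m_i,\rho_i$ $(i=1,2)$. Let $A+\rho_1f$ and $B+\rho_2g$ have Lipschitz constants $l_1,l_2$, and let $S,T:X\to CB(X)$ have Lipschitz constants $\gamma_1,\gamma_2$. Let $F$ and $G$ have Lipschitz constants $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ in their two arguments. Put

$$\begin{aligned}Q_1(x,z,y)&=R^{A,\eta_1}_{\rho_1,M}\big(A(x)+\rho_1f(x)-\rho_1F(z,y)\big),\\ Q_2(y,w,x)&=R^{B,\eta_2}_{\rho_2,N}\big(B(y)+\rho_2g(y)-\rho_2G(w,x)\big).\end{aligned}\tag{5}$$

For $z\in S(x)$ and $w\in T(y)$, the system (3) is equivalent to $x=Q_1(x,z,y)$, $y=Q_2(y,w,x)$. As in [8], we attach to it the matrix

$$\Gamma=\begin{pmatrix}\theta_1&c_1\\c_2&\theta_2\end{pmatrix},\qquad \theta_i=\frac{\tau_i^{q-1}(l_i+\rho_i\mu_i\gamma_i)}{r_i-m_i\rho_i},\qquad c_i=\frac{\tau_i^{q-1}\rho_i\nu_i}{r_i-m_i\rho_i}.\tag{6}$$

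By Lemma 2.2, if $\xi\ge0$ and $\|z-z'\|\le(1+\xi)\gamma_1\|x-x'\|$, then

$$\|Q_1(x,z,y)-Q_1(x',z',y')\|\le(1+\xi)\theta_1\|x-x'\|+c_1\|y-y'\|,\tag{7}$$

and likewise for $Q_2$.

**Definition 2.3** The system (3) is *contractive* if it satisfies the assumptions above and Perov's condition that $\Gamma$ have spectral radius less than $1$, that is,

$$\theta_1<1,\qquad\theta_2<1,\qquad c_1c_2<(1-\theta_1)(1-\theta_2).\tag{8}$$

For (4), with $\rho_i=1$ and a $k$-contraction $S$, we have $Q_1=z$, $Q_2=0$ and $\Gamma=\operatorname{diag}(k,0)$. So this system is contractive.

**Lemma 2.4** (see [1]) (i) *If $C,C'\in CB(X)$, $z\in C$ and $\xi>0$, then $\|z-z'\|\le(1+\xi)D(C,C')$ for some $z'\in C'$.*

(ii) *A $k$-contraction $S$ has a nonempty fixed point set $\operatorname{Fix}S$, and $\operatorname{dist}(x,\operatorname{Fix}S)\le\operatorname{dist}(x,S(x))/(1-k)$ for all $x$.*

**Definition 2.5** A *selection rule* is any function which assigns a point of $C_j$ to each finite list $(a_0,C_0,\dots,a_j,C_j)$ with $a_i\in X$ and $C_i\in CB(X)$. It is used in (1) with the *visited points* $a_{2n}=x_n$, $a_{2n+1}=u_n$ and the sets $C_i=S(a_i)$.

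**Remark 2.6** No continuity or computability is required, and a rule may depend on $\alpha$, $\beta$ and $k$. For the system (3), a rule may use the values of both $S$ and $T$ at the points where they have been evaluated, together with all the other data of the system.

## 3 Existence theorem of resisting contractions

The contraction will be built while the rule runs, in the manner of a resisting oracle [10]. Its values lie on a tree of paths in $X$, a variant of the covering tree in [11]. As in Bravo and Cominetti [12], iterates are treated as probability measures and their distances are estimated by Lipschitz test functions. The notation of this section is independent of (5)–(8).

Fix $0<\varepsilon<1$ and put $K=1/\varepsilon$. Let $\mathcal T$ be the vertex set of a tree with positive edge lengths and path metric $d$. A *test function* is a $1$-Lipschitz function $\phi:\mathcal T\to\mathbb R$ with $\sup\phi-\inf\phi\le2K$. We write $[v]$ for the unit mass at $v$, and $P(\phi)=\int\phi\,dP$, also for vector-valued $\phi$. A finitely supported probability measure is *$m$-concentrated* if some set of at most $m$ vertices has mass at least $1-\varepsilon^2/16$. The cube $\{-1,1\}^\Lambda$ carries the uniform product measure.

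**Lemma 3.1** *For each $m\in\mathbb N$ there is $p_0=p_0(\varepsilon,m)\ge2$ with the following property. If $p_0\le p<\infty$, $\Lambda$ is infinite and $|\mathcal T|\le|\Lambda|$, then there is a $1$-Lipschitz mapping $\iota:\mathcal T\to L^p(\{-1,1\}^\Lambda)$, whose range has diameter at most $2K$, such that*

$$P(\phi)-P'(\phi)\le\|P(\iota)-P'(\iota)\|+\varepsilon\tag{9}$$

*for all test functions $\phi$ and all $m$-concentrated $P,P'$.*

*Proof* Attach a new edge of length $2K$ to some vertex, take its free end as the root, and regard all edges as intervals. Fix an integer $H\ge32/\varepsilon^2$ and put $\sigma=2K/H$, so that $4\sigma\le\varepsilon/4$. Mark the points whose distance from the root is a multiple of $\sigma$. There are at most $|\Lambda|$ marked points $v$, so we can assign distinct coordinates $\omega_v$ of the cube to them.

Define a random function $W$, equal to $0$ at the root, by

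$$W(t)=\min\big\{2K,\max\{0,\,W(v)+\omega_v\,d(v,t)\}\big\},$$

where $v$ is the last marked point strictly before $t$ on the path from the root. For every $\omega$, the function $W$ is $1$-Lipschitz along paths from the root, and hence on the tree. So $\iota(t)=W(t)$ is $1$-Lipschitz into $L^p$, and its range has diameter at most $2K$.

Let $\phi$ be a test function, shifted to take values in $[0,2K]$ and extended linearly along edges (constantly along the new edge). Call a marked point $v$ *correct* if either $W(v)<\phi(v)$ and $\omega_v=1$, or $W(v)\ge\phi(v)$ and $\omega_v=-1$. The value $W(v)$ depends only on signs at earlier points. Revealing signs in order of distance from the root, we see that any $n$ given marked points are all correct with probability $2^{-n}$.

Let $t\in\mathcal T$, and let $v_0,\dots,v_H$ be the last $H+1$ marked points on the path from the root to $t$. Suppose that $v_0,\dots,v_{H-1}$ are correct, and put $\Delta_i=W(v_i)-\phi(v_i)$. For $i<H$,

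$$\Delta_i<0\ \Rightarrow\ \Delta_i\le\Delta_{i+1}\le2\sigma,\qquad \Delta_i\ge0\ \Rightarrow\ -2\sigma\le\Delta_{i+1}\le\Delta_i.$$

If $|\Delta_H|>2\sigma$, it follows that all the $\Delta_i$ have the same strict sign. Then $W$ moves in one direction for $H$ steps and reaches the corresponding end of $[0,2K]$, which contradicts the sign of $\Delta_H$. Hence $|\Delta_H|\le2\sigma$ and $|W(t)-\phi(t)|\le4\sigma\le\varepsilon/4$.

With probability at least $2^{-2mH}$, this bound holds on both of the sets where $P$ and $P'$ are concentrated. On that event $|P(W)-P(\phi)|\le\varepsilon/4+2K\varepsilon^2/16=3\varepsilon/8$, and likewise for $P'$. Thus $P(W)-P'(W)\ge c$, where $c=P(\phi)-P'(\phi)-3\varepsilon/4\le2K$. If $c\le0$, then (9) is trivial. Otherwise

$$\|P(\iota)-P'(\iota)\|\ge2^{-2mH/p}c\ge c-\varepsilon/4,$$

provided that $2K(1-2^{-2mH/p_0})\le\varepsilon/4$. □

**Theorem 3.2** *Let $0<\beta<\alpha\le1$, and put*

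$$\varepsilon=\frac{\alpha^2\beta^3(\alpha-\beta)}{70},\qquad k=\frac1{1+\varepsilon}.$$

*There is $p_0=p_0(\alpha,\beta)\ge2$ such that the following statements hold for $p_0\le p<\infty$, $X=L^p(\{-1,1\}^\Lambda)$, every $x_0\in X$ and every selection rule.*

(i) *If $\Lambda$ is uncountable, there is a $k$-contraction $S:X\to CB(X)$, with all values in the closed ball of radius $2/\varepsilon$ about $x_0$ and with $\operatorname{dist}(x_0,S(x_0))\le1$, for which every point visited by* (1) *satisfies*

$$\operatorname{dist}(a_j,S(a_j))\ge\tfrac12.\tag{10}$$

*In particular, $\operatorname{dist}(x_n,\operatorname{Fix}S)\ge1/4$ for all $n$.*

(ii) *If $\Lambda=\mathbb N$, so that $X$ is isometric to $L^p[0,1]$, then for each $J\in\mathbb N$ there is such a contraction for which* (10) *holds for all $j\le J$.*

*Proof* Put

$$\delta=\alpha-\beta,\qquad L=\frac5{\beta^2},\qquad \kappa=4L\varepsilon=\frac27\alpha^2\beta\delta.$$

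Then $L>5$, $K\ge14L$, $\beta\delta\le1/4$ and $\kappa\le1/14$. Choose $m$ with $(1-\beta)^{m-1}\le\varepsilon^2/16$, and take $p_0$ from Lemma 3.1.

*Step 1: A family of contractions.* Choose a dense set $Y\subset X$ with $|Y|=|\Lambda|$ and $x_0\in Y$. A *word* is a finite sequence

$$\zeta=((y_1,\lambda_1),\dots,(y_n,\lambda_n)),\qquad n\ge0,\quad y_i\in Y,\quad\lambda_i\in\Lambda,\quad y_i\ne y_{i-1},$$

where $y_0=x_0$. Put $\pi(\zeta)=y_n$. Join each nonempty word to its parent, obtained by deleting the last letter, by an edge of length $k\|y_n-y_{n-1}\|$. Join an extra vertex $o$ to the empty word by an edge of length $1$. The resulting tree $\mathcal T$ has $|\Lambda|$ vertices, and for words $\zeta,\zeta'$,

$$\|\pi(\zeta)-\pi(\zeta')\|\le(1+\varepsilon)\,d(\zeta,\zeta').\tag{11}$$

Write $v\preceq\zeta$, and call $\zeta$ a descendant of $v$, if $v$ is a prefix of $\zeta$, with equality allowed. Take $\iota:\mathcal T\to X$ from Lemma 3.1, translated so that $\iota(o)=x_0$.

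Call a set $\mathcal A$ of words *full* if it contains the empty word and if, for every $\zeta\in\mathcal A$ and $y\in Y\setminus\{\pi(\zeta)\}$, it contains a child $\zeta'$ of $\zeta$ with $\pi(\zeta')=y$. Let $S_{\mathcal A}$ be the mapping whose graph is the closure of $\{(\pi(\zeta),\iota(\zeta)):\zeta\in\mathcal A\}$ in $X\times X$.

Suppose that $\mathcal A$ is full, $\zeta\in\mathcal A$ and $x'\in X$. Take a sequence in $Y$, with distinct consecutive terms, which starts at $\pi(\zeta)$, converges to $x'$, and has length as close to $\|\pi(\zeta)-x'\|$ as we wish. Follow it by successive children in $\mathcal A$. Their images under $\iota$ form a sequence of at most $k$ times that length, which converges to a point of $S_{\mathcal A}(x')$. Hence

$$\operatorname{dist}(\iota(\zeta),S_{\mathcal A}(x'))\le k\|\pi(\zeta)-x'\|.$$

Passing to the closure shows that $S_{\mathcal A}:X\to CB(X)$ is a $k$-contraction. Its values lie within $2K$ of $x_0$, and the empty word gives $\operatorname{dist}(x_0,S_{\mathcal A}(x_0))\le1$.

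*Step 2: The choice of $\mathcal A$.* Suppose that points $a_0=x_0,a_1,\dots$ and words $\chi_0,\chi_1,\dots$ are given, fewer than $|\Lambda|$ in number. Say that a word $\zeta$ *lies over* $j$ if $\|\pi(\zeta)-a_j\|<\varepsilon$. With $\min\emptyset=\infty$, define

$$t(\zeta)=\min\{j:\zeta\text{ lies over }j\},\qquad s(\zeta)=\min\{j:\zeta\preceq\chi_j\}.$$

Let $\mathcal A$ consist of the words $\zeta$ such that

$$\min\{t(v'):v\preceq v'\preceq\zeta\}\le s(v)\quad\text{for every }v\preceq\zeta.\tag{12}$$

This set is full. Indeed, the empty word has $t=0$. If $\zeta\in\mathcal A$, every child $\zeta'$ with $s(\zeta')=\infty$ belongs to $\mathcal A$. There are $|\Lambda|$ children with a prescribed admissible value of $\pi$, and each $\chi_j$ descends from at most one of them.

If $t(\zeta)\le j$, the left side of (12) is at most $j$, so (12) can fail only when $s(v)<j$. Whether such a word belongs to $\mathcal A$ is therefore determined by $a_0,\dots,a_j$ and $\chi_0,\dots,\chi_{j-1}$. Since $S_{\mathcal A}(a_j)$ depends only on words lying over $j$, this value does not change when the two lists are extended.

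We now construct the lists. Given $a_0,\dots,a_j$ and $\chi_0,\dots,\chi_{j-1}$, present $C_j=S_{\mathcal A}(a_j)$ to the rule. Its selection determines $a_{j+1}$ by (1). Choose a word $\chi_j$ lying over $j$ such that $\iota(\chi_j)$ is within $\varepsilon$ of the selected point. In case (i) continue for all $j$, and in case (ii) stop at $a_J$.

From now on $\mathcal A$, $t$ and $s$ refer to the final lists, and $S=S_{\mathcal A}$. Then $S(a_j)=C_j$, so the $a_j$ are the points visited when the rule is run on $S$.

*Step 3: The iterates as measures.* Define

$$P_0=[o],\qquad P_{2n+1}=(1-\alpha)P_{2n}+\alpha[\chi_{2n}],\qquad P_{2n+2}=(1-\beta)P_{2n}+\beta[\chi_{2n+1}].$$

Each $P_j$ is $m$-concentrated, is supported on $\{o,\chi_0,\dots,\chi_{j-1}\}$, and satisfies $\|P_j(\iota)-a_j\|\le\varepsilon$. Suppose that $\zeta$ lies over $i$, $\zeta'$ lies over $j$, and $d(\zeta,\zeta')\le3L$. By (9) and (11), every test function satisfies

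$$|P_i(\phi)-P_j(\phi)|\le(1+\varepsilon)d(\zeta,\zeta')+5\varepsilon\le d(\zeta,\zeta')+\kappa.\tag{13}$$

Put $\phi_\zeta=\min\{d(\zeta,\cdot),K\}$ and $h_j(\zeta)=P_j(\phi_\zeta)$. The number $h_j(\zeta)$ plays the role of the residual.

*Step 4: The residual recovers.* We prove the following claim.

*Let $\zeta_0$ lie over $i$. Suppose that $h_i(\zeta_0)\ge1$ and that $P_i$ gives no mass to the descendants of $\zeta_0$. Let $\zeta\succeq\zeta_0$ lie over $j$.*

(a) *If $d(\zeta_0,\zeta)\le3L$, then $h_j(\zeta)\ge1-2\kappa$.*

(b) *If $L+1/\beta\le d(\zeta_0,\zeta)\le L+1/\beta+1$, then $h_j(\zeta)\ge1$.*

Let $\psi=\phi_{\zeta_0}$ on the descendants of $\zeta_0$, and $\psi=-\phi_{\zeta_0}$ elsewhere. This is a test function, because every path between the two parts passes through $\zeta_0$. Also $P_i(\psi)\le-1$. Let $U$ be the set of descendants of $\zeta_0$ within distance $3L$ of it, and put $r=1-\kappa$. By (13),

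$$\psi(v)-P_l(\psi)\ge r\quad\text{if }v\in U\text{ lies over }l.\tag{14}$$

For $v\in U$ and any vertex $v'$, we have $\psi(v)-\psi(v')\le\min\{d(v,v'),K+3L\}\le(1+\kappa)\phi_v(v')$. Hence

$$\psi(v)-P_l(\psi)\le(1+\kappa)h_l(v)\quad\text{for }v\in U\text{ and every }l.\tag{15}$$

These two inequalities give (a).

For (b), we first show that

$$h_l(v)\ge1+2\beta\delta-5\kappa\tag{16}$$

whenever $l$ is even, $v\succeq\zeta_0$ lies over $l$, and $L\le d(\zeta_0,v)\le2L$. We may assume that $h_l(v)<2$. Since $h_0(v)\ge L$, we then have $l=2n+2$ with $n\ge0$. Write $\chi=\chi_{2n}$ and $\bar\chi=\chi_{2n+1}$. As $P_l$ has mass at least $\beta$ at $\bar\chi$, we get $d(v,\bar\chi)<2/\beta$. By (13),

$$\alpha\phi_v(\chi)\le h_{2n+1}(v)\le h_l(v)+d(v,\bar\chi)+\kappa<5/\beta.$$

Thus both $\chi$ and $\bar\chi$ are at distance less than $L$ from $v$, and so belong to $U$.

Put $\psi_0=\psi-P_{2n}(\psi)$, $E=\psi_0(\chi)$ and $\bar E=\psi_0(\bar\chi)$. Three applications of (14) give

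$$E\ge r,\qquad\bar E\ge\alpha E+r,\qquad\psi_0(v)\ge\beta\bar E+r.$$

The hypothesis $\alpha>\beta$ now enters through the sign of the first term in

$$P_{2n+2}-P_{2n+1}=\delta P_{2n}+\beta[\bar\chi]-\alpha[\chi].$$

Apply (13) to $\phi=|\psi_0-r|$. Since $P_{2n}(\phi)\ge r$, we obtain

$$d(v,\bar\chi)+\kappa\ge\delta r+\beta(\bar E-r)-\alpha(E-r)=\beta\bar E-\alpha E+2\delta r.$$

We have $h_l(v)=\beta d(v,\bar\chi)+(1-\beta)h_{2n}(v)$, so (15) yields

$$\begin{aligned}(1+\kappa)h_l(v)&\ge\beta d(v,\bar\chi)+(1-\beta)\psi_0(v)\\&\ge\beta(\bar E-\alpha E)+(1-\beta)r+2\beta\delta r-\kappa\\&\ge(1+2\beta\delta)r-\kappa.\end{aligned}$$

Together with $h_l(v)<2$ and $2\beta\delta\le1/2$, this proves (16).

Note that $L+2/\beta+1\le2L$ and $7\kappa\le2\beta\delta$. So (16) gives (b) for even $j$. Let $j=2n+1$, and suppose that $h_j(\zeta)<1$. Then $\chi=\chi_{2n}$ satisfies $d(\zeta,\chi)<1/\alpha<1/\beta$, so (16) applies to $\chi$ with $l=2n$. By (13) with $\phi=\phi_\chi$,

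$$d(\zeta,\chi)\ge\alpha h_{2n}(\chi)-\kappa.$$

Applying (14) to $\zeta$ and to $\chi$ gives $\psi(\zeta)-P_{2n}(\psi)\ge(1+\alpha)r$. Therefore, by (15),

$$\begin{aligned}(1+\kappa)h_j(\zeta)&\ge\alpha d(\zeta,\chi)+(1-\alpha^2)r\\&\ge\alpha^2(1+2\beta\delta-5\kappa)-\alpha\kappa+(1-\alpha^2)(1-\kappa)\\&\ge1+2\alpha^2\beta\delta-6\kappa=1+\kappa.\end{aligned}$$

This contradiction proves (b).

*Step 5: Conclusion.* Let $\zeta\in\mathcal A$ with $t(\zeta)<\infty$. Starting from $\zeta$, pass repeatedly to the longest prefix with a strictly smaller value of $t$, until that value is $0$. This gives words $\zeta_0\prec\dots\prec\zeta_n=\zeta$ with $t_i=t(\zeta_i)$ and $0=t_0<\dots<t_n$.

For $i\ge1$, let $v$ be the child of $\zeta_{i-1}$ on the path to $\zeta$. Every word from $v$ to $\zeta$ has $t\ge t_i$, so $s(v)\ge t_i$ by (12). Thus $P_{t_i}$ gives no mass to the descendants of $v$. In particular, it gives no mass to the descendants of $\zeta_i$, and

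$$h_{t_i}(\zeta_i)\ge\min\{d(\zeta_{i-1},\zeta_i),K\}.\tag{17}$$

For $i=0$, the measure $P_0=[o]$ gives no mass to words, and $h_0(\zeta_0)\ge1$.

Let $i$ be the last index with $h_{t_i}(\zeta_i)\ge1$. By (17), $d(\zeta_{l-1},\zeta_l)<1$ for all $l>i$. If $d(\zeta_i,\zeta)\ge L+1/\beta$, then part (b) applies to $\zeta_i$ and some $\zeta_l$ with $l>i$, contrary to the choice of $i$. Hence part (a) applies to $\zeta_i$ and $\zeta$. Using also (9) with $P_{t_n}$ and $[\zeta]$, we get

$$1-2\kappa\le h_{t_n}(\zeta)\le\|P_{t_n}(\iota)-\iota(\zeta)\|+\varepsilon\le\|\pi(\zeta)-\iota(\zeta)\|+3\varepsilon.$$

So $\|\pi(\zeta)-\iota(\zeta)\|\ge1/2$. For every $z\in S(a_j)$, the pair $(a_j,z)$ is a limit of pairs $(\pi(\zeta),\iota(\zeta))$ with $\zeta\in\mathcal A$ and $t(\zeta)\le j$. This proves (10). The last assertion of (i) follows because $x\mapsto\operatorname{dist}(x,S(x))$ is $2$-Lipschitz. □

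The next result shows that nonseparability cannot be dropped from part (i). In a separable space a rule can search exhaustively, although by part (ii) it need not have a uniform rate.

**Theorem 3.3** *Let $X$ be a separable Banach space, $0\le k<1$, $\alpha\in[0,1]$ and $\beta\in(0,1]$. There is a selection rule under which* (1) *converges to a fixed point for every $k$-contraction $S:X\to CB(X)$ and every $x_0$.*

*Proof* To *aim at $y$ with tolerance $\sigma>0$* means to select $z\in S(a)$ with $\|z-y\|\le\operatorname{dist}(y,S(a))+\sigma$. For any fixed point $x^*$ we then have $\|z-x^*\|\le k\|a-x^*\|+\Theta$, where $\Theta=2\|y-x^*\|+\sigma$. So the convex function $V(x)=(\|x-x^*\|-\Theta/(1-k))^+$ satisfies $V(z)\le kV(a)$. If both selections of an iteration are made in this way, then

$$V(x_{n+1})\le(1-\beta+\beta k)V(x_n).\tag{18}$$

Write $\varrho(x)=\operatorname{dist}(x,S(x))$ and $\sigma_l=2^{-l}(1+\varrho(x_0))$. Stage $l\ge0$ of the rule starts at an iterate $x$ with $\varrho(x)<\sigma_l$. By Lemma 2.4, the ball of radius $\sigma_l/(1-k)$ about $x$ contains a fixed point $x^*$. Take a sequence $(y_i)$ all of whose tails are dense in this ball. For $i=1,2,\dots$, perform a block of $i$ iterations aiming at $y_i$ with tolerance $\sigma_l/i$. End the stage when a block finishes at a point with $\varrho<\sigma_{l+1}$.

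Throughout the stage $\Theta\le5\sigma_l/(1-k)$, so by (18) the iterates stay within $5\sigma_l/(1-k)^2$ of $x^*$. Again by (18), a block with $i$ large and $y_i$ close to $x^*$ finishes as close to $x^*$ as we wish. Hence every stage ends. The diameters of the stages are summable, so $(x_n)$ converges, and $\varrho$ vanishes at the limit. □

## 4 Interlaced Ishikawa-hybrid proximal algorithm

We keep the iteration and the relative error tests of [8], with fixed resolvent parameters, and link all selections from one mapping into a single chain.

**Algorithm 4.1** Let the system (3) be contractive. Let $\alpha_{i,n},\beta_{i,n}\in[0,1]$ $(i=1,2)$, and let $\xi_n>0$ with $\xi_n\to0$.

*Step 1:* Take any $x_0,y_0\in X$, $z_0\in S(x_0)$ and $w_0\in T(y_0)$.

*Step 2:* Given $x_n,y_n,z_n,w_n$, choose in turn $e_n\in X$, $\bar z_n\in S(u_n)$, $\bar e_n\in X$ and $z_{n+1}\in S(x_{n+1})$ so that

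$$\begin{cases}\|e_n-Q_1(x_n,z_n,y_n)\|\le\xi_n\|e_n-x_n\|, & u_n=(1-\alpha_{1,n})x_n+\alpha_{1,n}e_n,\\ \|\bar e_n-Q_1(u_n,\bar z_n,y_n)\|\le\xi_n\|\bar e_n-u_n\|, & x_{n+1}=(1-\beta_{1,n})x_n+\beta_{1,n}\bar e_n,\end{cases}\tag{19}$$

and

$$\begin{cases}\|\bar z_n-z_n\|\le(1+\xi_n)D(S(u_n),S(x_n)),\\ \|z_{n+1}-\bar z_n\|\le(1+\xi_n)D(S(x_{n+1}),S(u_n)).\end{cases}\tag{20}$$

Obtain $y_{n+1}$ and $w_{n+1}$ in the same way, with $(Q_2,T,y_n,w_n,x_n,\alpha_{2,n},\beta_{2,n})$ in place of $(Q_1,S,x_n,z_n,y_n,\alpha_{1,n},\beta_{1,n})$.

**Remark 4.2** The choices (20) are possible by Lemma 2.4, and they use only values at visited points. Apart from the multiplicative form of the tolerance, this is the selection of Song and Wang [5].

## 5 Convergence of interlaced Algorithm 4.1

**Theorem 5.1** *Let the system* (3) *be contractive, and suppose that*

$$\alpha_{i,n}\le\beta_{i,n}\ \text{ for all }n,\qquad\sum_n\beta_{i,n}=\infty\qquad(i=1,2).$$

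*Then every sequence $(x_n,y_n,z_n,w_n)$ generated by Algorithm* 4.1 *converges in norm to a solution $(x^*,y^*,z^*,w^*)$ of* (3). *If the steps are constants $\alpha_i,\beta_i$, then*

$$\limsup_{n\to\infty}\big(\|x_n-x^*\|+\|y_n-y^*\|\big)^{1/n}\le\operatorname{spr}(\Psi)<1,$$

*where $\operatorname{spr}$ denotes the spectral radius and*

$$\Psi=\begin{pmatrix}1-(1-\theta_1)b_1&c_1b_2\\c_2b_1&1-(1-\theta_2)b_2\end{pmatrix},\qquad b_i=\beta_i(1+\alpha_i\theta_i).$$

*This rate is attained by a single-valued linear system on $\mathbb R$.*

*Proof* Put $p_n=Q_1(x_n,z_n,y_n)$, $\bar p_n=Q_1(u_n,\bar z_n,y_n)$ and

$$s_{1,n}=\|p_n-x_n\|,\qquad s_{2,n}=\|Q_2(y_n,w_n,x_n)-y_n\|,\qquad b_{i,n}=\beta_{i,n}(1+\alpha_{i,n}\theta_i).$$

Consider $n$ with $\xi_n\le1/2$, and abbreviate $\alpha_{1,n},\beta_{1,n},\theta_1,s_{1,n},\xi_n$ to $\alpha,\beta,\theta,s,\xi$. The constants in $O(\xi)$ depend only on $\Gamma$.

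By (19), $\|e_n-p_n\|\le2\xi s$, so $\|u_n-x_n\|\le\alpha(1+2\xi)s$. By (7) and (20),

$$\|\bar p_n-p_n\|\le\alpha(\theta+O(\xi))s.$$

By (19) again, $\|\bar e_n-\bar p_n\|\le2\xi\|\bar p_n-u_n\|=O(\xi)s$. Hence

$$\|x_{n+1}-x_n\|\le(1+O(\xi))\,b_{1,n}s_{1,n},\tag{21}$$

and similarly for $y_n$. The identities

$$\begin{aligned}\bar p_n-x_{n+1}&=(1-\beta)(\bar p_n-x_n)+\beta(\bar p_n-\bar e_n),\\ x_{n+1}-u_n&=(\beta-\alpha)(e_n-x_n)+\beta(\bar e_n-e_n)\end{aligned}$$

give

$$\begin{aligned}\|\bar p_n-x_{n+1}\|&\le\big[(1-\beta)(1+\alpha\theta)+(\alpha+\beta)O(\xi)\big]s,\\ \|x_{n+1}-u_n\|&\le\big[|\beta-\alpha|+\alpha\beta\theta+(\alpha+\beta)O(\xi)\big]s.\end{aligned}$$

By (7) and the second line of (20),

$$s_{1,n+1}\le(1+\xi)\theta\|x_{n+1}-u_n\|+c_1\|y_{n+1}-y_n\|+\|\bar p_n-x_{n+1}\|.$$

Since $(1-\beta)(1+\alpha\theta)+\theta(\beta-\alpha+\alpha\beta\theta)=1-(1-\theta)b_{1,n}$, we arrive at

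$$s_{1,n+1}\le\big[1-(1-\theta)b_{1,n}+2\theta(\alpha-\beta)^++(\alpha+\beta)O(\xi)\big]s_{1,n}+(c_1+O(\xi))\,b_{2,n}s_{2,n}.\tag{22}$$

The symmetric inequality holds for $s_{2,n+1}$.

Under our hypothesis, $(\alpha-\beta)^+=0$ and $\alpha+\beta\le2b_{1,n}$. By (8), there are $\lambda_1,\lambda_2>0$ with $\lambda_1(1-\theta_1)>\lambda_2c_2$ and $\lambda_2(1-\theta_2)>\lambda_1c_1$. Put $V_n=\lambda_1s_{1,n}+\lambda_2s_{2,n}$. Then for some $c>0$ and all large $n$,

$$V_{n+1}\le V_n-c\,(b_{1,n}s_{1,n}+b_{2,n}s_{2,n}).$$

Thus $\sum_nb_{i,n}s_{i,n}<\infty$. By (21) and the bound $\|u_n-x_n\|\le2b_{1,n}s_{1,n}$, the sequence $x_0,u_0,x_1,u_1,\dots$ has finite length. By (20), so does $z_0,\bar z_0,z_1,\bar z_1,\dots$. Their limits satisfy $z^*\in S(x^*)$, because $S$ is Lipschitz with closed values. Likewise $y_n\to y^*$ and $w_n\to w^*\in T(y^*)$.

By continuity, $s_{1,n}\to\|Q_1(x^*,z^*,y^*)-x^*\|$. This limit is zero, since $\sum_nb_{1,n}=\infty$. The same holds for $s_{2,n}$, so the limit point solves (3).

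For constant steps, $\Psi$ is nonnegative and $(\lambda_1,\lambda_2)\Psi<(\lambda_1,\lambda_2)$ in each entry. Hence $\operatorname{spr}(\Psi)<1$. By (22), the vector $\mathbf s_n=(s_{1,n},s_{2,n})^{\mathsf T}$ satisfies $\mathbf s_{n+1}\le(\Psi+O(\xi_n))\mathbf s_n$ in each entry. Continuity of the spectral radius gives $\limsup\|\mathbf s_n\|^{1/n}\le\operatorname{spr}(\Psi)$, and summing (21) gives the stated rate.

Finally, modify (4) on $\mathbb R$ by taking $S(x)=\{\theta_1x\}$, $T(y)=\{\theta_2y\}$, $F(z,y)=-z-c_1y$ and $G(w,x)=-w-c_2x$. With exact evaluations, the vector $(\Gamma-I)(x_n,y_n)^{\mathsf T}$ is multiplied by $\Psi$ at each step. As $\Gamma-I$ is invertible, it can be started at an eigenvector for $\operatorname{spr}(\Psi)$. □

**Corollary 5.2** *Let the steps be constants $\alpha_i\in[0,1]$ and $\beta_i\in(0,1]$. The following statements are equivalent.*

(i) *$\alpha_1\le\beta_1$ and $\alpha_2\le\beta_2$.*

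(ii) *Algorithm* 4.1 *converges linearly to a solution of every contractive system in every $q$-uniformly smooth Banach space.*

(iii) *In every $2$-uniformly smooth Banach space there is a selection rule which, used in place of* (20) *and with exact evaluations, makes the algorithm converge to a solution of every contractive system.*

*Proof* Theorem 5.1 gives (i)⇒(ii), and Remark 4.2 gives (ii)⇒(iii). If (i) fails, we may assume by symmetry that $\alpha_1>\beta_1$. For the systems (4) with $y_0=0$, any rule reduces to a selection rule for (1). Theorem 3.2(i) then shows that (iii) fails. □

**Remark 5.3** Let $\alpha>\beta>0$ in (1). By (22), the interlaced rule still converges linearly for every $k$-contraction if $1-k\ge2(\alpha-\beta)/\beta$. By Theorem 3.2, in a suitable space no rule succeeds for all $k$-contractions if $1-k\le\alpha^2\beta^3(\alpha-\beta)/71$. So for $\beta$ bounded away from zero, the critical value of $1-k$ over all Banach spaces has exact order $\alpha-\beta$.

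**Remark 5.4** One cannot take $p=2$ in Theorem 3.2 for all $\alpha>\beta$. In a Hilbert space, (1) with (20) converges for every contraction when $0<\alpha-\beta\le\alpha\beta(1-\alpha)$.

To see this, normalize $a=z_n-x_n$ to be a unit vector and write $\bar z_n-z_n=\alpha w$, where $\|w\|\le k'<1$ for a fixed $k'$ and all large $n$. Then

$$\|z_{n+1}-x_{n+1}\|\le\Phi(w):=(1-\beta)\|a+\alpha w\|+\|\alpha\beta w-(\alpha-\beta)a\|.$$

On the unit sphere, $\Phi$ is a concave function of $\langle w,a\rangle$. At $\langle w,a\rangle=1$ its value is $1$, and its derivative

$$\frac{\alpha(1-\beta)}{1+\alpha}-\frac{\alpha\beta(\alpha-\beta)}{\alpha\beta-(\alpha-\beta)}$$

is nonnegative under the stated condition. So $\Phi\le1$ on the sphere. Since $\Phi$ is convex in $w$ and $\Phi(0)=1+\alpha-2\beta<1$, we get $\Phi(w)\le k'+(1-k')\Phi(0)<1$.

We have not determined the exact range of admissible steps for Hilbert spaces alone, for mappings with convex values, or for randomized rules.
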